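# Ray Chaos and the High-Frequency Cost of Local LQR Gains for the Wave Equation on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic regulator (LQR) problem for the wave equation on a smooth closed oriented surface is studied, with actuation everywhere and smooth, spatially varying weights. For disturbances with wavelength of order $h$, uniformly bounded static gains that communicate over a distance $Rh$ are compared with the centralized optimum as $h\to0$. The main result determines the limiting relative loss, up to constant factors, on every negatively curved surface. If the product of the energy weight and the control weight is constant in space, the loss is zero without any communication. For all other weights it has order $R^{-\sigma}$ for large $R$, where $\sigma$ solves a pressure equation that compares closed-loop damping with the divergence of rays. Without the curvature assumption, the loss decays faster than every power of $R$ for all weights if and only if there is no hyperbolic closed ray. The same results hold for the gain in a dual Kalman filtering problem.

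## I. Introduction

A controller for a large spatially distributed system can usually gather information only from nearby, so it matters how much performance this restriction costs. The known answers are encouraging. Optimal gains for many spatially invariant plants decay exponentially in space [1]. On networks satisfying uniform boundedness, stabilizability and detectability conditions, the loss from truncation is exponentially small in the communication radius [2]; see also [3]. For special weights, the optimal gain for a homogeneous wave equation needs no communication at all [4], [5], [6].

McCurdy and Jensen [6] found such weights for the discretized wave equation on a circle, and observed that their condition does not involve the mesh size. Their motivating question is how the structure of a plant determines the performance of a local controller. A rigorous relation between locality and performance, and the robustness of complete decentralization, are listed as open in [7]. We address both questions for waves in heterogeneous two-dimensional media. We measure distance in wavelengths, the continuum counterpart of counting mesh cells. Existing bounds do not resolve this scale. The constants in [2] depend on the norms of the system matrices, which grow under mesh refinement, and the decay estimates for evolution equations in [8] concern distances in fixed physical units.

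Our main result is that the governing property of the plant is the instability of its rays. We consider bounded static gains with a radius of $R$ wavelengths, in the high-frequency limit. On a negatively curved surface, the standard model of a chaotic medium, there are exactly two possibilities. Either the weights satisfy one algebraic condition and a completely decentralized gain loses nothing, or the best loss is of order $R^{-\sigma}$. The exponent is given by a formula and can be arbitrarily small. On any surface, a single hyperbolic closed ray rules out faster-than-polynomial decay for a dense set of weights, and such rays are the only obstruction.

Several earlier ideas enter the proofs. Damping along rays goes back to Rauch and Taylor [9], and Dehman and Lebeau [10] proved that the minimum-norm exact control operator for waves is pseudodifferential. The alternative between a smooth invariant graph and a rough one described by a pressure equation is known in hyperbolic dynamics [11], [12]. So is rigidity for the Riccati equation of horocycles [13]. To exclude the smooth alternative we use a Carleman estimate of Paternain and Salo [14].

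Section II fixes notation and Section III states the problem. Section IV reduces it to the angular regularity of the solution of a scalar Riccati equation along rays. Section V determines that regularity, and Section VI presents the main theorems. The lemmas are proved in the Appendix.

## II. Notation and Mathematical Preliminaries

Let $M$ be a smooth, closed, connected, oriented Riemannian surface with Laplacian $\Delta$, and set $\Lambda=(I-\Delta)^{1/2}$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. The essential norm $\|T\|_e$ is the distance from $T$ to the compact operators. It equals the supremum of $\limsup\|Tw_n\|$ over weakly null sequences of unit vectors.

Points of the unit tangent bundle $SM$ are written $z=(x,\theta)$, and vectors are identified with covectors. We use the following objects on $SM$:

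- the geodesic flow $\phi_t$, with generator $X$, whose trajectories we call *rays*;
- the rotation $\rho_s$ of $\theta$ by the angle $s$, with generator $V$;
- the Liouville probability measure $m$, which both flows preserve;
- the reversal $\check f(x,\theta)=f(x,-\theta)$ and the angular Fourier series $f=\sum_{n\in\mathbb Z}f_n$, where $Vf_n=inf_n$.

A closed ray is *hyperbolic* if its linearized return map has an eigenvalue of modulus greater than one. The maximal expansion rate is $\lambda_{\max}=\lim_{t\to\infty}t^{-1}\log\sup_{SM}\|d\phi_t\|$. In negative curvature, $\lambda^u>0$ denotes the geodesic curvature of unstable horocycles, which is the local rate at which rays diverge. Topological pressure for $\phi_t$ is denoted $\Pr$.

We use three standard groups of facts from pseudodifferential calculus [15], [16].

**(F1)** For $f\in C^\infty(SM)$, let $\mathrm{Op}(f)$ be an operator of order zero with principal symbol $f(x,\xi/|\xi|)$, self-adjoint when $f$ is real. Principal symbols multiply, operators of negative order are compact, and $\|\mathrm{Op}(f)\|_e=\|f\|_\infty$. The commutator $i[\Lambda,\mathrm{Op}(f)]$ has order zero and symbol $Xf$.

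**(F2)** For nonzero $\chi\in C_c^\infty(0,\infty)$, the rank and the squared Hilbert–Schmidt norm of $\chi(h\Lambda)$ are $\asymp h^{-2}$. As $h\to0$, this operator tends strongly to zero and commutes with any operator of order zero up to $O(h)$ in norm.

**(F3)** Fix a smooth cutoff $0\le\beta\le1$, equal to one on $[0,\frac12]$ and zero on $[1,\infty)$, and fix $r_0>0$ below the injectivity radius. For a symbol $s(x,\xi)=\int\hat s(x,y)e^{iy\cdot\xi}dy$ that is smooth in $x$ and Schwartz in $\xi$, define
$$\mathrm{Op}_h(s)g(x)=\int_{T_xM}\hat s(x,y)\,\beta(h|y|/r_0)\,g(\exp_xhy)\,dy .$$
Then $\|\mathrm{Op}_h(s)\|\le\|s\|_\infty+o(1)$ and $\|\mathrm{Op}_h(s)\|_{HS}\le Ch^{-1}\|s\|_{L_2}$. For real $s$, $\mathrm{Re}\,\mathrm{Op}_h(s)\ge\inf s-o(1)$. Moreover,
$$[\chi(h\Lambda),\mathrm{Op}_h(s)]=O(h),\qquad \mathrm{Op}(f)\chi(h\Lambda)=\mathrm{Op}_h\big(f\chi(|\xi|)\big)+O(h).$$

## III. Linear Quadratic Control in a Heterogeneous Medium

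Consider the dynamics
$$\partial_t^2p=\Delta p+u+d \tag{1}$$
with control $u$ and disturbance $d$. A periodic planar medium with variable wave speed $c(x)$ is the special case of a torus with metric $c(x)^{-2}dx^2$. The state is $w=(p,v)$, where $v=\partial_tp$, with norm $\|w\|^2=\|\Lambda p\|^2+\|v\|^2$. We write (1) as $\dot w=Aw+B(u+d)$.

The running cost is
$$\langle Qw,w\rangle+\langle b^{-1}u,u\rangle=\int_M a_0p^2+a_1|\nabla p|^2+a_2v^2+b^{-1}u^2\,dx, \tag{2}$$
with smooth weights $a_0,a_1,b>0$ and $a_2\ge0$. This is the Sobolev cost of [6] with variable coefficients. Set $a=a_1+a_2$. We call the weights *balanced* if $a/b$ is constant on $M$.

The system is exactly controllable, and exactly observable through $Q^{1/2}$. Therefore [17] the Riccati equation
$$A^*P+PA-PBbB^*P+Q=0$$
has a bounded solution $P\ge0$, the optimal control is $u=-K_\star w$ with $K_\star=bB^*P$, and $A_\star=A-BK_\star$ is exponentially stable.

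Fix a real nonzero $\chi\in C_c^\infty(0,\infty)$ and put $\chi_h=\chi(h\Lambda)$. The disturbance is $\chi_h$ applied to space-time white noise, so its wavelengths are of order $h$. For a bounded, exponentially stabilizing gain $K$, let $\mathcal J_h(K)$ be the steady-state mean of (2) under $u=-Kw$. Completing the square gives $\mathcal J_h(K_\star)=\mathrm{tr}(\chi_hB^*PB\chi_h)$ and
$$\mathcal J_h(K)-\mathcal J_h(K_\star)=\int_0^\infty\big\|b^{-1/2}(K-K_\star)e^{t(A-BK)}B\chi_h\big\|_{HS}^2\,dt. \tag{3}$$

A gain has *radius* $r$ if its Schwartz kernel is supported where $\mathrm{dist}(x,x')\le r$. It is *completely decentralized* if $Kw=k_1(x)p+k_2(x)v$. We define the *price of locality* as
$$\mathcal P(R)=\limsup_{h\to0}\ \inf_K\ \frac{\mathcal J_h(K)-\mathcal J_h(K_\star)}{\mathcal J_h(K_\star)} . \tag{4}$$
The infimum runs over all exponentially stabilizing gains of radius $Rh$ with $\|K\|\le\Gamma$, and the gain may depend on $h$ in any way. Throughout, $\Gamma$ is any fixed number that is sufficiently large for the given surface and weights. Constants may depend on $M$, the weights, $\chi$ and $\Gamma$. The lower bound in Lemma 3 also holds with $\liminf$ in (4).

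## IV. The Optimal Gain at High Frequency

### A. A Riccati equation along rays

The half-wave coordinates $w_\pm=(v\mp i\Lambda p)/\sqrt2$ identify the complexified state space unitarily with $L_2\oplus L_2$. In these coordinates $B=2^{-1/2}[I\ \ I]^T$, and $A$ differs from $A_0=\mathrm{diag}(-i\Lambda,i\Lambda)$ by an operator of order $-1$. The operator $Q$ has order zero, and both of its diagonal symbols equal $a/2$. For smooth real $g$, define
$$P_g=\mathrm{diag}\big(\mathrm{Op}(g),\mathrm{Op}(\check g)\big),\qquad K_g=2^{-1/2}\big[\mathrm{Op}(g)\ \ \mathrm{Op}(\check g)\big].$$

**Lemma 1.** *The equation*
$$2X\psi=b\psi^2-a \tag{5}$$
*has a unique continuous positive solution on $SM$. It is Hölder continuous, takes values in the range of $\sqrt{a/b}$, and is constant exactly when the weights are balanced.*

*Proof.* See Appendix A. ∎

We set $\gamma=b\psi$. The next lemma identifies $\gamma(x,\theta)$ as the optimal damping rate for a wave that passes through $x$ in the direction $\theta$.

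**Lemma 2.** *For every smooth real $g$,*
$$\|P-P_g\|_e\le\|\psi-g\|_\infty,\qquad \|K_\star-K_g\|_e\le\|\gamma-g\|_\infty .$$
*Furthermore, $\mathcal J_h(K_\star)\asymp h^{-2}$.*

*Proof.* See Appendix B. ∎

### B. Local gains and angular resolution

An aperture of $R$ wavelengths resolves direction only to within about $1/R$. The price of locality should therefore depend on the high angular harmonics of $\psi$. Using the norm of $L_2(m)$, define
$$\tau(R)=\sum_{|n|>R}\|\psi_n\|^2,\qquad E_k(R)=\sum_n\min\{1,|n|/R\}^{2k}\|\psi_n\|^2 .$$

**Lemma 3.** *There is a constant $C_0$ such that, for every integer $k\ge1$ and all large $R$,*
$$c\,\tau(C_0R)-Ce^{-R}\ \le\ \mathcal P(R)\ \le\ C_k\big(E_k(R)+R^{-2k}\big).$$

*Proof.* See Appendix C. ∎

## V. Ray Dynamics and Angular Regularity

### A. General media

The value $\psi(z)$ depends on the weights along the whole forward ray from $z$. Their influence at time $t$ is discounted by
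$$D_t(z)=\exp\Big(-\int_0^t\gamma(\phi_sz)\,ds\Big).$$
The regularity of $\psi$ is decided by a competition between this discount and the separation of nearby rays.

**Lemma 4.** *For every $\lambda>\lambda_{\max}$ and all large $k$, $E_k(R)=O(R^{-2\min\gamma/\lambda})$.*

*Proof.* See Appendix A. ∎

**Lemma 5.** *Suppose $M$ has a hyperbolic closed ray, and fix $a_0,a_1,b$. For each $a_2$ in a $C^\infty$-dense set of nonnegative weights, there is an $N$ such that $\tau(R)$ is not $O(R^{-N})$.*

*Proof.* See Appendix D. ∎

### B. Chaotic media

In negative curvature, the dense set can be replaced by all unbalanced weights.

**Lemma 6.** *If $M$ has negative curvature and $\psi$ is smooth, then the weights are balanced.*

*Proof.* See Appendix E. ∎

Define $\sigma$ by
$$\Pr\big((\sigma-1)\lambda^u-2\gamma\big)=0. \tag{6}$$
The left side is continuous and strictly increasing in $\sigma$, and $\Pr(-\lambda^u)=0$ [18]. By monotonicity of pressure, (6) has exactly one root, and
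$$2\min(\gamma/\lambda^u)\le\sigma\le2\max(\gamma/\lambda^u). \tag{7}$$

**Lemma 7.** *If $M$ has negative curvature and the weights are not balanced, then for each sufficiently large $k$,*
$$\tau(R)\asymp E_k(R)\asymp R^{-\sigma}\qquad\text{as }R\to\infty .$$

*Proof.* See Appendix F. ∎

## VI. Locality and Performance Analysis

We now combine the lemmas, beginning with arbitrary media.

**Theorem 1.** *In the setting of Section III, the following statements hold.*

1. *If the weights are balanced, then $\mathcal P(R)=0$ for all $R\ge0$, and a fixed completely decentralized gain achieves this limit.*
2. *For all weights and every $\lambda>\lambda_{\max}$, $\mathcal P(R)=O(R^{-2\min\gamma/\lambda})$.*
3. *The price decays faster than every power of $R$ for every choice of weights if and only if $M$ has no hyperbolic closed ray. If there is such a ray, this decay fails for a $C^\infty$-dense set of $a_2\ge0$, whatever the other weights are.*

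*Proof.* For balanced weights, $\gamma=\sqrt{ab}$ depends only on $x$. The gain $Kw=p+\gamma v$ yields a Klein–Gordon equation with strictly positive damping, so it is exponentially stabilizing. By Lemma 2, $K-K_\star$ is compact. By (F2) and dominated convergence, (3) is $o(h^{-2})$. This proves the first statement. The second follows from Lemmas 3 and 4.

If $M$ has a hyperbolic closed ray, Lemmas 3 and 5 give the asserted failure. For the converse, it suffices by the second statement to show that $\lambda_{\max}>0$ forces such a ray. By the subadditive variational principle, $\lambda_{\max}$ is the top Lyapunov exponent of some ergodic invariant measure. The flow preserves volume, so the exponents of this measure are $\lambda_{\max},0,-\lambda_{\max}$. A smooth flow without rest points on a compact manifold has a hyperbolic closed orbit whenever it has an ergodic measure with only one zero exponent. This is Katok's closing lemma [19] in its form for flows [20]. ∎

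Thus the flat torus and the round sphere have faster-than-polynomial decay for all smooth weights. A torus whose wave speed $c(x_1)$ has a nondegenerate maximum does not. There, the line of maximal speed is a closed ray along which the curvature $c^2(\log c)''$ is negative, so it is hyperbolic.

Our main result gives the exact order of the price in chaotic media.

**Theorem 2.** *In the setting of Section III, let $M$ have negative curvature. If the weights are not balanced, then for all large $R$,*
$$cR^{-\sigma}\le\mathcal P(R)\le CR^{-\sigma},$$
*where $\sigma$ is the root of (6). Consequently, the following are equivalent:*

1. *the weights are balanced;*
2. *$\mathcal P(0)=0$;*
3. *$\mathcal P(R)=0$ for some $R$;*
4. *$\mathcal P(R)$ decays faster than every power of $R$.*

*Proof.* Apply Lemmas 3 and 7 with $k$ large enough that $2k>\sigma$. The equivalences follow from these bounds, Theorem 1, and the fact that $\mathcal P$ is nonincreasing. ∎

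The proof also gives the law a physical meaning. Let $T_R(z)$ be the time at which a bundle of rays of angular width $1/R$ around $z$ has spread to unit size. A controller of radius $R$ cannot tell these rays apart, although they meet different weights after that time. The resulting error in the gain is discounted by the surviving fraction of energy, and for unbalanced weights
$$\mathcal P(R)\asymp\int_{SM}D_{T_R(z)}(z)^2\,dm(z).$$

To compare with [6], suppose the weights are balanced and also $a_0=\frac14ba_1^2-\frac12\Delta a_1$. Along (1) with $d=0$, the cost (2) plus the time derivative of
$$\int_M\psi\,(v^2+|\nabla p|^2)+a_1pv+\tfrac12\gamma a_1p^2\,dx$$
equals $\int_M b^{-1}(u+\gamma v+\frac12ba_1p)^2dx$. Hence $K_\star$ itself is completely decentralized. For the constant weights $(a_0,a_1,a_2,b)=(1,\Pi_1,\Pi_2,\Pi_3^2)$, the condition on $a_0$ is the condition $\Pi_1=2/\Pi_3$ of [6]. Balance holds automatically for constant weights, which is why it does not appear there.

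Now take such constant weights on a surface of curvature $-1$, and add to $a_2$ any nonconstant smooth nonnegative function, however small. By Theorem 2, the radius needed for a relative loss $\varepsilon$ changes from zero to order $\varepsilon^{-1/\sigma}$, with constants that depend on the perturbation. For a small perturbation, (7) shows that $\sigma$ is close to $2\sqrt{ab}$. The exponent can therefore be made arbitrarily small by making control expensive.

Finally, consider the estimation problem
$$\partial_tp=v+d_1,\qquad \partial_tv=\Delta p+d_2,\qquad y=p+d_3$$
on $L_2\oplus H^{-1}$. The noises are independent and white in time, with respective spatial covariances $a_2$, $a_0-\mathrm{div}(a_1\nabla)$ and $b^{-1}$. Here the Sobolev weight belongs to the disturbance, whereas in [6] it belongs to the sensor. The observer is $\dot{\tilde w}=A\tilde w+L(y-\tilde p)$, and its cost is the steady-state mean of $\|\chi_h(p-\tilde p)\|^2$.

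**Corollary 1.** *Theorems 1 and 2 hold for the price of restricting $L$ to have radius $Rh$ and norm at most $\Gamma$.*

*Proof.* Transpose with respect to the pairing $\int_M pv'+vp'\,dx$. The operator $A$ is its own transpose, the measurement operator becomes $B$, and the noise covariances become the weights in (2). The cost of $L$ is thus $\mathcal J_h(L^T)$. Transposition preserves radius, norm and exponential stability. ∎

## VII. Conclusion

We have related the high-frequency cost of local static feedback for waves on surfaces to the dynamics of rays. Hyperbolic closed rays are exactly what prevents fast convergence to centralized performance for all weights. In negative curvature, balanced weights make communication asymptotically unnecessary, and all other weights give a power law whose exponent solves a pressure equation.

The results assume actuation everywhere and bounded static gains, and the limit $h\to0$ is taken before $R\to\infty$. We have not treated controllers with memory, or the combined cost of localizing both gains in an output feedback loop. These cases remain open, as do domains with boundary and actuation on a subregion.

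## Appendix

### A. Proof of Lemmas 1 and 4

*Existence and uniqueness.* Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains the range of $\sqrt{a/b}$, and fix $q_0\in\mathcal I$. For $q\in\mathcal I$, let $f$ solve
$$2\dot f=b(\phi_tz)f^2-a(\phi_tz),\qquad f(T)=q, \tag{8}$$
and put $F_T(z,q)=f(0)$ and $\Theta_T(z,q)=\int_0^Tb(\phi_tz)f(t)\,dt$. Every positive interval containing the range of $\sqrt{a/b}$ is invariant in backward time, so $\Theta_T\ge cT$. Differentiation gives
$$\partial_qF_T=e^{-\Theta_T},\qquad \partial_TF_T=-\tfrac12(bq^2-a)(\phi_Tz)\,e^{-\Theta_T}, \tag{9}$$
$$2XF_T-bF_T^2+a=2\partial_TF_T. \tag{10}$$
Thus $F_T(\cdot,q)$ converges uniformly to a solution $\psi$ of (5). The limit does not depend on $q$, and hence lies in the range of $\sqrt{a/b}$.

The difference of two continuous positive solutions satisfies $X(\psi-\psi')=\frac b2(\psi+\psi')(\psi-\psi')$. It is bounded, so it vanishes. By (5) and uniqueness, $\psi$ is constant exactly when $a/b$ is.

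*Derivative bounds.* Call a function $W_t(z)\ge1$ a *gauge* if, for $0\le t\le T$, every smooth $g$ and every $j\ge1$,
$$W_t\le Ce^{-c(T-t)}W_T,\qquad |V^j(g\circ\phi_t)|\le C_{j,g}W_t^j. \tag{11}$$
For $\lambda>\lambda_{\max}$, the function $e^{\lambda t}$ is a gauge, even with any smooth vector field in place of $V$. This follows by induction on $j$ from variation of constants in the differentiated flow equation.

Given a gauge, decrease $c$ so that $bf\ge2c$. We claim that
$$|V^j\partial_q^lf(t)|\le C_{j,l}W_T^je^{-c(T-t)}\qquad(j+l\ge1).$$
Indeed, $y=V^j\partial_q^lf$ satisfies $\dot y=bfy+r$, with $y(T)\in\{0,1\}$. Each term of $r$ is a product formed from derivatives of the coefficients and lower derivatives of $f$, with at least one differentiated factor. By (11) and induction, $|r(t)|\le CW_T^je^{-c(T-t)}$. The backward propagator decays at rate at least $2c$, which proves the claim. Integrating in $t$ gives
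$$|V^j\partial_q^l\Theta_T|\le C_{j,l}W_T^j\qquad(j+l\ge1). \tag{12}$$

At $q=\psi(\phi_Tz)$ we have $F_T=\psi(z)$ and $e^{-\Theta_T}=D_T(z)$. Hence (9) and (12) give, uniformly for $q\in\mathcal I$,
$$e^{-\Theta_T}\asymp D_T,\qquad |\psi-F_T|\le CD_T,\qquad |V^jF_T|\le C_j\int_0^TD_tW_t^j\,dt\quad(j\ge1). \tag{13}$$

*Consequences.* Take $W_t=e^{\lambda t}$. Then $\psi$ is within $Ce^{-T\min\gamma}$ of a function with Lipschitz constant $Ce^{\lambda T}$, so it is Hölder continuous. Also,
$$E_k(R)\le2\|\psi-F_T\|^2+2R^{-2k}\|V^kF_T\|^2 .$$
Choosing $e^{\lambda T}=R$ and $k\lambda>\min\gamma$ proves Lemma 4. ∎

### B. Proof of Lemma 2

We first record how to remove off-diagonal terms. Let $Z$ be a self-adjoint $2\times2$ operator matrix with zero diagonal. Let $S$ be the self-adjoint matrix with zero diagonal and $S_{12}=\frac i2\Lambda^{-1}Z_{12}$. Then
$$(A_0^*S+SA_0+Z)_{12}=\tfrac12\Lambda^{-1}[\Lambda,Z_{12}]. \tag{14}$$
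If $Z$ has order zero, both $S$ and this remainder have order $-1$.

Let $f=F_T(\cdot,q_0)$ and $G=BbB^*$. By (F1), the Riccati residual of $P_f$ has order zero. Its diagonal symbols are $Xf-\frac12bf^2+\frac12a$ and the reversal of this function. By (14), there is a self-adjoint $\tilde P$, differing from $P_f$ by an operator of order $-1$, whose residual
$$\mathcal R=A^*\tilde P+\tilde PA-\tilde PG\tilde P+Q$$
is diagonal modulo compact operators. By (9) and (10), $\|\mathcal R\|_e\to0$ as $T\to\infty$.

Put $\tilde A=A-G\tilde P$. The operator $\tilde A+\tilde A^*$ has order zero and negative diagonal symbols $-bf$ and $-b\check f$. By (14) again, there is a compact $S$ such that $\tilde A^*(I+S)+(I+S)\tilde A$ is bounded above by a compact operator. Integrating along trajectories that start from a weakly null sequence gives $\|e^{t\tilde A}\|_e\le1$ for all $t\ge0$.

The difference $Y=\tilde P-P$ satisfies $A_\star^*Y+Y\tilde A=\mathcal R$ weakly on the domain of $A$. Therefore
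$$Y=e^{tA_\star^*}Ye^{t\tilde A}-\int_0^te^{sA_\star^*}\mathcal Re^{s\tilde A}\,ds .$$
Apply this identity to weakly null sequences, use Fatou's lemma, and then let $t\to\infty$. We obtain $\|Y\|_e\le C\|\mathcal R\|_e$, with $C$ depending only on $A_\star$.

Thus $\|P-P_f\|_e$ and $\|K_\star-K_{bf}\|_e$ tend to zero as $T\to\infty$. Since $f\to\psi$ uniformly, (F1) gives both inequalities in the lemma. In particular, $P$ is bounded below by a positive constant minus a compact operator. By (F2), $\mathrm{tr}(\chi_hB^*PB\chi_h)\asymp h^{-2}$. ∎

### C. Proof of Lemma 3

We let $\chi_h$ act on both components of the state, so that $B\chi_h=\chi_hB$. Any commutator with $\chi_h$ has rank $O(h^{-2})$. If its norm is $o(1)$, its Hilbert–Schmidt norm is therefore $o(h^{-1})$.

*Lower bound: from cost to gain error.* Let $K$ be admissible in (4), and write $N=K-K_\star$. All estimates in the lower bound are uniform in $K$. Duhamel's formula reads
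$$e^{tA_\star}=e^{t(A-BK)}+\int_0^te^{(t-s)A_\star}BNe^{s(A-BK)}\,ds .$$
Since $\|N\|\le C$ and $A_\star$ is exponentially stable, Young's inequality and (3) give
$$\int_0^\infty\|Ne^{tA_\star}B\chi_h\|_{HS}^2\,dt\le C\big(\mathcal J_h(K)-\mathcal J_h(K_\star)\big).$$
Lemma 2 and (F2) imply $\|[\chi_h,A_\star]\|\to0$. On a fixed time interval we can therefore replace $e^{tA_\star}B\chi_h$ by $\chi_he^{tA_\star}B$, with Hilbert–Schmidt error $o(h^{-1})$. Exact controllability is preserved by bounded feedback, so the Gramian of $(A_\star,B)$ on a suitable fixed interval is coercive. Hence
$$\|N\chi_h\|_{HS}^2\le C\big(\mathcal J_h(K)-\mathcal J_h(K_\star)\big)+o(h^{-2}). \tag{15}$$

*Lower bound: testing on wave packets.* Fix a radial $\vartheta\in C_c^\infty(\mathbb R^2)$ with unit $L_2$ norm, and define
$$e_{x,\xi}(\exp_xy)=h^{-1/2}\vartheta(y/\sqrt h)\,e^{i\xi\cdot y/h}.$$
Plancherel's theorem in $\xi$ gives $\iint|\langle g,e_{x,\xi}\rangle|^2dx\,d\xi\le Ch^2\|g\|^2$. Summing over a singular value decomposition, we get
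$$\iint\|Te_{x,\xi}\|^2dx\,d\xi\le Ch^2\|T\|_{HS}^2$$
for every Hilbert–Schmidt operator $T$.

Restrict $|\xi|$ to a compact interval $\mathcal I_0$ of positive length on which $\chi\neq0$. Uniformly there, the operators $h\Lambda$, $\chi_h$ and $\mathrm{Op}(g)$ act on $e=e_{x,\xi}$ as multiplication by their symbols, up to $o(1)$ in $L_2$. Fixed compact operators send $e$ to $o(1)$.

The state $(p,v)=(ih|\xi|^{-1}e,\,e)$ has half-wave coordinates $(\sqrt2e,0)+o(1)$. By Lemma 2, $K_\star$ maps it to $\gamma(x,\xi/|\xi|)e+o(1)$. Write $Kw=K_1p+K_2v$ and set
$$\mathsf k_1=ih\langle K_1e,e\rangle,\qquad \mathsf k_2=\langle K_2e,e\rangle,\qquad \mathsf k=\mathsf k_1/|\xi|+\mathsf k_2 .$$
Since $\|K\|\le\Gamma$, the preceding estimates give
$$\iint_{|\xi|\in\mathcal I_0}|\mathsf k-\gamma|^2\,dx\,d\xi\le Ch^2\|N\chi_h\|_{HS}^2+o(1). \tag{16}$$

Fix $x$. The variable $\xi$ enters $\mathsf k_1$ and $\mathsf k_2$ only through the factor $e^{i\xi\cdot(y'-y)/h}$ paired with the kernel of $K$. For small $h$, the radius constraint gives $|y'-y|\le2Rh$ on the support of this pairing. Thus $\mathsf k_1$ and $\mathsf k_2$ are entire in $\xi$, of exponential type at most $2R$. For all real $\xi$ they are bounded by $C(1+|\xi|)$. By the Phragmén–Lindelöf principle, they are bounded by $Ce^{CR}$ on any fixed bounded subset of $\mathbb C^2$.

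Substitute $\xi=r(\cos s,\sin s)$ with $r\in\mathcal I_0$, and shift the contour to $\mathrm{Im}\,s=\pm1$. The $n$th angular Fourier coefficient of $\mathsf k$ is then at most $Ce^{CR-|n|}$. For large $C_0$, the modes with $|n|>C_0R$ show that the left side of (16) is at least $c\,\tau(C_0R)-Ce^{-R}$. Together with (15) and Lemma 2, this proves the lower bound.

*Upper bound: construction.* Fix a large $R$ and a smooth real $g$ with $\|g-\gamma\|_\infty\le e^{-R}$. Let $g_{\rm ev}$ and $g_{\rm odd}$ be its even and odd parts in $\theta$. Choose $\tilde\chi\in C_c^\infty(0,\infty)$ with $0\le\tilde\chi\le1$ and $\tilde\chi\chi=\chi$. A partition of unity provides finitely many vector fields $Y_j$, $j\ge1$, with $\sum_j\langle\theta,Y_j\rangle^2=1$ on $SM$. With $\theta=\xi/|\xi|$, define
$$s_0=\tilde\chi(|\xi|)(g_{\rm ev}-1),\qquad s_j=\tilde\chi(|\xi|)\,g_{\rm odd}\,\langle\theta,Y_j\rangle\quad(j\ge1).$$
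Truncate their kernels by setting $\hat s_j^R=\beta(|y|/R)\hat s_j$, and let
$$Kw=p+v+\mathrm{Op}_h(s_0^R)v-\sum_{j\ge1}\mathrm{Op}_h(s_j^R)Y_jp. \tag{17}$$
This gain has radius $Rh$. It is real because its symbols are real and even in $\xi$.

Without truncation, (17) agrees up to $O(h)$ with
$$K'w=p+v+T_hw,\qquad T_h=K_{g-1}\,\tilde\chi(h\Lambda).$$
This follows from (F1)–(F3), using $v=(w_++w_-)/\sqrt2$ and $\Lambda p=i(w_+-w_-)/\sqrt2$.

Truncation is convolution in $\xi$ with an approximate identity. As $R\to\infty$, the symbols $s_j$ converge uniformly to continuous, compactly supported functions. Hence $\|s_j^R-s_j\|_\infty\to0$, and
$$\lim_{R\to\infty}\limsup_{h\to0}\|K-K'\|=0. \tag{18}$$
By (F3), $\limsup_{h\to0}\|K\|$ is also bounded independently of $R$. We take $\Gamma$ above this bound.

*Upper bound: stability.* The form $\mathcal E=\|w\|^2+\mathrm{Re}\langle p,v\rangle+\frac12\|p\|^2$ lies between $\frac12\|w\|^2$ and $2\|w\|^2$. Under $u=-K'w$ and $d=0$,
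$$\dot{\mathcal E}=-\|w\|^2-\mathrm{Re}\langle T_hw,2v+p\rangle .$$
The term containing $p$ is $O(h)\|w\|^2$. Remove the off-diagonal part of the remaining form by adding $\langle Sw,w\rangle$ to $\mathcal E$, with $S$ as in (14). Both $S$ and the remainder are $O(h)$, because each of their terms is a product of an operator of order $-1$ and $\tilde\chi(h\Lambda)$.

By (F3), the derivative of the corrected form is at most $-(\min\{1,\min g\}-o(1))\|w\|^2$. This margin is bounded away from zero for large $R$. By (18), for all large $R$ and all $h$ small enough depending on $R$,
$$\|e^{t(A-BK)}\|\le Ce^{-ct},$$
with constants independent of $R$ and $h$.

*Upper bound: cost.* For fixed $R$, $[\chi_h,A-BK]=O(h)$. Duhamel's formula and (3) now give
$$\mathcal J_h(K)-\mathcal J_h(K_\star)\le C\|(K-K_\star)\chi_h\|_{HS}^2+o(h^{-2}).$$
Since $K'\chi_h=K_g\chi_h+o(1)$, Lemma 2 and (F3) yield
$$\mathcal P(R)\le C\sum_j\|s_j^R-s_j\|_{L_2}^2+Ce^{-2R}.$$
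The Fourier transform and the radial cutoff preserve angular modes. On mode $n$, differentiating $s_j$ a total of $k$ times in $\xi$ costs a factor of at most $C_k(1+|n|)^k$. By Plancherel's theorem, truncation has relative error at most $C_k\min\{1,(1+|n|)/R\}^k$ on that mode.

Finally, $\gamma_n=b\psi_n$, and multiplication by $\langle\theta,Y_j\rangle$ shifts modes by $\pm1$. Summing over $n$ and using $\|g-\gamma\|_\infty\le e^{-R}$ gives $\mathcal P(R)\le C_k(E_k(R)+R^{-2k})$. ∎

### D. Proof of Lemma 5

*Rapid decay of $\tau$ implies that $\psi$ is smooth.* Suppose $\tau(R)=O(R^{-N})$ for every $N$. Then $V^j\psi\in L_2$ for every $j$. For $t>0$ we have
$$\psi(\phi_{-t}z)=F_t(\phi_{-t}z,\psi(z)).$$
Since $\psi$ is bounded, the chain rule and the Gagliardo–Nirenberg inequality on each fiber give $V^j(\psi\circ\phi_{-t})\in L_2$. Equivalently, $\tilde V^j\psi\in L_2$ for $\tilde V=(\phi_{-t})_*V$. By (5), every $X^j\psi$ is bounded. For small $t>0$, the fields $X,V,\tilde V$ span each tangent space, so $X^{2j}+V^{2j}+\tilde V^{2j}$ is elliptic. Thus $\psi\in H^{2j}(SM)$ for every $j$.

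*Smoothness fails densely.* Let $z_0$ lie on a hyperbolic closed ray with period $\ell$ and unstable multiplier $\mu>1$, doubling the period if necessary. Put
$$\alpha=\frac1{\log\mu}\int_0^\ell\gamma(\phi_tz_0)\,dt .$$
Adding a constant to $a_2$ increases $\psi$ strictly and continuously, by comparison in (8). After an arbitrarily small change, we may assume that $\alpha$ is not an integer.

Choose $z\ne z_0$ on the strong unstable curve of $z_0$. The closed ray and the backward ray from $z$ together project to a compact set $\Omega\subset M$. The ray through $z$ is not closed, and no geodesic retraces itself in reverse. Its forward part therefore meets the curves in $\Omega$ only transversally, at countably many times. Hence there is a smooth $\omega\ge0$ that vanishes on $\Omega$ and is positive somewhere on the forward ray.

Let $\psi^\varepsilon$ correspond to the weight $a_2+\varepsilon\omega$. All these solutions agree on the closed ray. For $\varepsilon>\varepsilon'\ge0$, the difference $\delta=\psi^\varepsilon-\psi^{\varepsilon'}$ satisfies
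$$2X\delta=b(\psi^\varepsilon+\psi^{\varepsilon'})\delta-(\varepsilon-\varepsilon')\omega .$$
Integration along the forward ray gives $\delta(z)>0$. On the backward ray $\omega=0$, and this ray approaches the closed one exponentially fast. Hölder continuity therefore gives $\delta(\phi_{-n\ell}z)\asymp\mu^{-n\alpha}$.

The distance from $\phi_{-n\ell}z$ to $z_0$ along the smooth unstable curve is $\asymp\mu^{-n}$. A smooth function on a curve cannot vanish to the noninteger order $\alpha$. So $\psi^\varepsilon$ is smooth for at most one $\varepsilon\ge0$, which proves density. ∎

### E. Proof of Lemma 6

The reversed function satisfies $2X\check\psi=a-b\check\psi^2$. Define the smooth vector function
$$U=(U^0,U^1,U^2)=\frac{(1,\ \psi-\check\psi,\ \psi\check\psi)}{\psi+\check\psi}.$$
Direct differentiation gives the linear system
$$2XU^0=-bU^1,\qquad XU^1=bU^2-aU^0,\qquad 2XU^2=aU^1 .$$
Its coefficients depend only on $x$, so $\|(XU)_n\|\le C\|U_n\|$ for every $n$.

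By [14, Theorem 1.1], on a closed negatively curved surface there is a constant $C_M$ such that, for all smooth $U$ and all $s\ge1$,
$$\sum_{|n|\ge1}|n|^{2s}\|U_n\|^2\le\frac{C_M}{s}\sum_{|n|\ge2}|n|^{2s}\|(XU)_n\|^2 .$$
Taking $s$ large shows that $U$ depends only on $x$. The function $U^1$ is odd in $\theta$, so it vanishes, and $\psi=1/(2U^0)$ depends only on $x$. The left side of (5) is now odd and the right side is even. Both vanish, so $\psi^2=a/b$ is constant. ∎

### F. Proof of Lemma 7

In negative curvature, $\phi_t$ is a mixing Anosov flow. Let $\mathcal B_\varepsilon(z,t)$ be the set of points whose trajectories stay within distance $\varepsilon$ of that of $z$ during $[0,t]$. We use the following results, with $\varepsilon>0$ fixed and sufficiently small.

**(D1)** *Gibbs property* [18], [21]. For Hölder $g$, the integral $\int_0^tg\circ\phi_s\,ds$ varies by a bounded amount on $\mathcal B_\varepsilon(z,t)$, uniformly in $z$ and $t$. If $\Pr(g)=0$, there is a probability measure $\mu_g$ with
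$$\mu_g(\mathcal B_\varepsilon(z,t))\asymp\exp\int_0^tg(\phi_sz)\,ds .$$
For $g=-\lambda^u$, this measure is $m$.

**(D2)** *Specification* [21]. There is a $t_0=t_0(\varepsilon)$ such that, for any $z$, $z_1$ and $t\ge0$, some $z'\in\mathcal B_\varepsilon(z,t)$ satisfies $\mathrm{dist}(\phi_{t+t_0}z',z_1)<\varepsilon$.

**(D3)** *Smoothness along leaves* [22], [23]. Weak stable and strong unstable leaves are uniformly smooth. Along weak stable leaves, the derivatives of $\phi_t$ of each order are bounded uniformly in $t\ge0$. A continuous function whose derivatives of each order along both foliations exist and are uniformly bounded is $C^\infty$.

*Step 1: a sharp gauge.* Let $H$ be the horizontal unit field orthogonal to $X$, and write $d\phi_tV=W_t(\eta_tH+V)$. With $\kappa<0$ the curvature along the ray, the Jacobi equation gives
$$\dot\eta=1+\kappa\eta^2,\qquad \partial_t\log W=-\kappa\eta,\qquad \eta_0=0,\quad W_0=1 .$$
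Thus $\eta$ is bounded, $W_t$ increases, and $\partial_t\log W_t\asymp1$ for $t\ge1$. Since $V$ is uniformly transverse to the weak stable leaves, $W_t\asymp\exp\int_0^t\lambda^u\circ\phi_s\,ds$.

We prove by induction on $j\ge1$ that $V^j(g\circ\phi_t)$, $V^j\eta_t$ and $V^j\log W_t$ are $O(W_t^j)$, for every smooth $g$. The first bound follows from the lower-order bounds by differentiating
$$V(g\circ\phi_t)=W_t\big(\eta_t\,(Hg)\circ\phi_t+(Vg)\circ\phi_t\big).$$
Next, $\partial_tV^j\eta=2\kappa\eta\,V^j\eta+O(W_t^j)$, where $\kappa\eta\le0$ and $\int_0^tW_s^j\,ds\le CW_t^j$. This gives the second bound. Integrating $V^j(\kappa\eta)$ gives the third.

So $W_t$ is a gauge, and $|V(1/W_t)|\le C$. Since $D_t\le D_Te^{(T-t)\max\gamma}$, (11) and (13) imply, for sufficiently large $k$,
$$|V^jF_T|\le C_jD_TW_T^j\qquad(j\ge k). \tag{19}$$
Fix such a $k$ with $2k>\sigma$. Define $T_R(z)$ by $W_{T_R(z)}(z)=R$, and put
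$$Z(R)=\int_{SM}D_{T_R(z)}(z)^2\,dm(z).$$

*Step 2: $Z(R)\asymp R^{-\sigma}$.* Write $\mathcal B(z)=\mathcal B_\varepsilon(z,T_R(z))$. By (D1), $W_t(z')\asymp W_t(z)$ whenever $z'\in\mathcal B_\varepsilon(z,t)$. Since $\partial_t\log W_t\asymp1$ for $t\ge1$, it follows for large $R$ that
$$\mathcal B_\varepsilon(z',T_R(z')+C)\subset\{z:z'\in\mathcal B(z)\}\subset\mathcal B_\varepsilon(z',T_R(z')-C).$$
Both outer sets have Liouville measure $\asymp1/R$. By Fubini's theorem, every finite positive measure $\nu$ satisfies
$$\int\nu(\mathcal B(z))\,dm(z)\asymp\nu(SM)/R, \tag{20}$$
with constants independent of $\nu$. Take $\nu=\mu_g$ for $g=(\sigma-1)\lambda^u-2\gamma$. Then $\nu(\mathcal B(z))\asymp R^{\sigma-1}D_{T_R(z)}(z)^2$, and (20) proves the claim.

*Step 3: rescaling, and the bound $E_k\le CZ$.* For $z\in SM$ and $T\ge0$, define
$$\iota(s)=\rho_{s/W_T(z)}z,\qquad \zeta(s)=\phi_T\iota(s),\qquad |s|\le\delta .$$
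Because $|V(1/W_T)|\le C$, we can fix $\delta>0$ so that $W_T(\iota(s))/W_T(z)\in[\frac12,2]$. Then $\zeta$ has speed at least $\frac12$. By (11), its derivatives of each order are bounded independently of $z$ and $T$.

Let $\mathsf t(s)$ be the Taylor polynomial of degree $k-1$ of $F_T(\iota(s),q_0)$ at $s=0$, and set
$$G(s,q)=\frac{F_T(\iota(s),q)-\mathsf t(s)}{D_T(z)} .$$
By (9), (12) and (13), $\partial_qG\asymp1$, and all derivatives of $\partial_qG$ are bounded. The same estimates give $D_T(\iota(s))\asymp D_T(z)$. By (19) and Taylor's theorem, $G(\cdot,q_0)$ is bounded in every $C^j$. Hence $G$ is bounded in every $C^j([-\delta,\delta]\times\mathcal I)$, uniformly in $z$ and $T$. By construction,
$$\psi(\iota(s))=\mathsf t(s)+D_T(z)\,G\big(s,\psi(\zeta(s))\big). \tag{21}$$

Take $T=T_R(z)$. A $k$th difference annihilates $\mathsf t$. So for $0\le s\le\delta$, the $k$th angular difference of $\psi$ at $z$ with step $s/(kR)$ is $O(D_{T_R(z)}(z))$. Square this bound and integrate in $z$ and $s$. Parseval's identity and the inequality
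$$\int_0^\delta|e^{ins/(kR)}-1|^{2k}\,ds\ge c\min\{1,|n|/R\}^{2k}$$
give $E_k(R)\le CZ(R)$.

*Step 4: the last term in (21) does not degenerate.* Let $\mathsf d(z,T)$ be the distance in $L_2(-\delta,\delta)$ from $s\mapsto G(s,\psi(\zeta(s)))$ to the polynomials of degree less than $k$. We claim that there are a nonempty open set $O\subset SM$ and constants $c,T_0$ such that
$$\mathsf d(z,T)\ge c\qquad\text{whenever }T\ge T_0\text{ and }\phi_Tz\in O. \tag{22}$$

Suppose not. Then every point $z_\infty\in SM$ is a limit of points $\phi_{T_n}z_n$ with $T_n\to\infty$ and $\mathsf d(z_n,T_n)\to0$. By Step 3, the corresponding $G_n$ and $\zeta_n$ converge in $C^\infty$ along a subsequence, to limits $G_\infty$ and $\zeta_\infty$. For $0\le t\le T_n$, the curve $\phi_{-t}\zeta_n$ has length at most $Ce^{-ct}$. Hence $\zeta_\infty$ parametrizes an arc of the strong unstable leaf through $z_\infty$, with speed at least $\frac12$.

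By continuity of $\psi$, the function $G_\infty(s,\psi(\zeta_\infty(s)))$ is a polynomial of degree less than $k$. It is bounded independently of $z_\infty$, and $\partial_qG_\infty\ge c$. The implicit function theorem shows that $\psi\circ\zeta_\infty$ is smooth, with bounds independent of $z_\infty$. Thus $\psi$ is uniformly smooth along all strong unstable leaves.

Along weak stable leaves, the coefficients of (8) have derivatives bounded uniformly in $t$, by (D3). Each differentiated equation is exponentially stable in backward time. By induction, the derivatives of $F_T(\cdot,q_0)$ along these leaves are bounded uniformly in $T$, and the same bounds pass to $\psi$.

By (D3), $\psi$ is smooth. Lemma 6 then says that the weights are balanced, contrary to assumption. This proves (22).

*Step 5: the bound $E_k\ge cZ$.* Let $g=\sum_{|n|\le R}\psi_n$, and for a large fixed $C_1$ define
$$\mathsf e=|\psi-g|^2+R^{-2k}|V^kg|^2,\qquad \bar{\mathsf e}(z)=R\int_{|s|\le C_1/R}\mathsf e(\rho_sz)\,ds .$$
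Then $\int\mathsf e\,dm=E_k(R)$ and $\int\bar{\mathsf e}\,dm=2C_1E_k(R)$. Taylor's formula for $g\circ\iota$ with integral remainder, together with (21), gives
$$\bar{\mathsf e}(z)\ge c\,D_T(z)^2\,\mathsf d(z,T)^2\qquad\text{whenever }W_T(z)\asymp R, \tag{23}$$
provided $C_1$ is large relative to the constants in this comparison.

Shrink $\varepsilon$ so that $O$ contains the ball of radius $\varepsilon$ about some point $z_1$. Given $z$, put $T=T_R(z)$, which exceeds $T_0$ for large $R$. Apply (D2) at radius $\varepsilon/2$ to obtain $z'$ and $t_0$. The set $\mathcal B_{\varepsilon/2}(z',T+t_0)$ lies in $\mathcal B(z)$ and has Liouville measure $\asymp1/R$. Each of its points $z''$ satisfies
$$\phi_{T+t_0}z''\in O,\qquad W_{T+t_0}(z'')\asymp R,\qquad D_{T+t_0}(z'')\asymp D_T(z).$$
By (22) and (23), the measure $\nu=\bar{\mathsf e}\,m$ satisfies $\nu(\mathcal B(z))\ge cD_{T_R(z)}(z)^2/R$ for every $z$. Inserting this into (20) gives $E_k(R)\ge cZ(R)$.

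*Step 6: the Fourier tail.* We have shown that $E_k(R)\asymp R^{-\sigma}$. The definitions give $\tau(R)\le E_k(R)$ and, for $N\ge1$,
$$\tau(R)\ge E_k(NR)-N^{-2k}E_k(R)\ge(cN^{-\sigma}-CN^{-2k})R^{-\sigma}.$$
Since $2k>\sigma$, the coefficient is positive for a large fixed $N$. Hence $\tau(R)\asymp R^{-\sigma}$. ∎
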